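# Joint Client Selection and Bandwidth Allocation over Fading Channels: Tight Bounds for Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous federated learning (FL), clients train continuously and upload occasionally over a shared fading channel. Selection probabilities control bandwidth use and staleness only on average, whereas the system imposes hard limits on both. We determine the cost of closing this gap for arbitrary known channel gains. Any selection probabilities can be turned into a schedule with no additional staleness whose bandwidth, in every round, exceeds the mean by at most two client shares. This bound is independent of the number of clients and of the horizon, and two cannot be replaced by any constant below $3/2$. We then consider the trade-off between convergence and energy when a client can occupy at most $1/m$ of the band. A randomized polynomial-time algorithm comes within a factor $1+O(m^{-2/3})$ of the global optimum, and improving this order is NP-hard.

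## I. Introduction

Federated learning trains a model on data that remain with the clients. Over a wireless network, uploads consume scarce spectrum and battery energy, and a client in a deep fade may be unable to upload at all. Asynchronous FL lets each client keep training and report at its own times [2]. Convergence then depends on how stale the reports become.

Yang et al. [1] brought this scheme to wireless networks. They require client $k$ to upload at least once in every $\Delta_k$ rounds, and they trade convergence against energy through selection probabilities $p_{k,t}$ and bandwidth shares $w_{k,t}$. To make the problem tractable, they replace $\Delta_k$ by $T/\sum_t p_{k,t}$, as if uploads were periodic. Fading is exactly what makes periodic uploads unattractive, however. The resulting policy need not respect the intervals, and its objective need not bound the training error.

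Two questions therefore remain. How much bandwidth does it take to turn selection probabilities into a schedule that meets hard limits? How close can an efficient algorithm come to the best such schedule?

### A. Contributions

- **Two spare shares suffice.** For arbitrary time-varying probabilities and shares, there is a schedule with no additional staleness that exceeds the expected bandwidth of each round by at most twice its largest share (Theorem 1). The best constant lies between $3/2$ and $2$. The proof is topological, and a polynomial-time version uses $O(\log^2(KT))$ spare shares.
- **An efficient algorithm.** Without the periodic approximation, the joint problem has a convex relaxation in the selection probabilities. We round it with no extra bandwidth and an expected loss of at most a factor $1+11m^{-2/3}$ (Theorem 2). Independent rounding can lose order $m^{-1/2}$.
- **A matching lower bound.** For an absolute $c>0$ and every $m\ge2$, approximation within $1+cm^{-2/3}$ is NP-hard. The worst-case gap of the relaxation has the same order unconditionally (Theorem 3).

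### B. Prior Work

Joint selection and bandwidth allocation for synchronous FL is studied in [3], [4], without individual staleness limits. With such limits, static channels and equal shares, the feasibility question is windows scheduling. Bar-Noy and Ladner [5] showed that $h+O(\log h)$ channels suffice, where $h=\sum_k1/\Delta_k$. Later work treats the single-channel density threshold [6], age-of-information constraints [7], and NP-hardness [8]. These works assume that all rounds are interchangeable. Here availability, share and energy may depend arbitrarily on both the client and the round.

Enforcing a shared constraint only in expectation is Whittle's idea [9]. Independent rounding [10] of such a relaxation gives an excess of order $\sqrt{m\log T}$ shares when $m\ge\log T$. If each client uploads only once, one spare share suffices by the assignment rounding of Shmoys and Tardos [11]. Theorem 1 is a counterpart for recurring uploads, whose windows overlap.

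Our proofs use several known ideas. Repeated halving comes from discrepancy theory [12]. Lemma 3 is a weighted form of the fair splitting of colored paths [13], [14]. We derive it from the Hobby–Rice theorem [15], and its efficient version follows the linear-algebraic approach to necklace splitting in [16]. Algorithm 1 calls the Gram–Schmidt walk [17], [18]. The reduction builds on the hardness of discrepancy [19], [20], with the new difficulty that a client may change its sign over time.

Section II gives the system model, and Section III formulates the problem. Section IV states the main results, Section V gives examples, and Section VI concludes.

## II. System Model

The main notation is collected in Table I.

**Table I. Key notations.**

| Symbol | Definition |
|---|---|
| $C_t$ | Clients that upload in round $t$ |
| $a_{k,t}$ | Rounds since the last upload of client $k$ |
| $\Delta_k$ | Maximum communication interval of client $k$ |
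| $p_{k,t}$, $w_{k,t}$ | Selection probability and bandwidth share |
| $1/m$ | Largest share that one client can use |
| $e_{k,t}(w)$ | Energy of one upload with share $w$ |

### A. Asynchronous FL Model

We use the model of [1], [2]. A server and $K$ clients minimize $f=\frac1K\sum_kf_k$ over rounds $1,\dots,T$, starting from a common model $\boldsymbol x_0$. After round $t$, the server holds $\boldsymbol x_t$ and client $k$ holds $\boldsymbol x_{k,t}$. Let $C_0$ contain all clients, and define the age

$$a_{k,t}=t-\max\{s\le t:k\in C_s\}.$$

The interval constraint is $a_{k,t}<\Delta_k$ for all $t$.

### B. Communication Model

Let $W$ be the total bandwidth, $N_0$ the noise density, $S$ the model size, $P_k$ the transmit power and $h_{k,t}$ the channel gain. The rate and energy of an upload with share $w$ are

$$R_{k,t}(w)=wW\log_2\Big(1+\frac{P_kh_{k,t}}{wWN_0}\Big),\qquad e_{k,t}(w)=\frac{P_kS}{R_{k,t}(w)}.$$

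No upload is possible when $h_{k,t}=0$. The rate is increasing and concave, and it vanishes at zero. Hence $e_{k,t}$ is decreasing and convex, and

$$e_{k,t}(w/X)\le X\,e_{k,t}(w)\qquad(X\ge1).\tag{1}$$

We add a cap $w\le1/m$, with $m$ a positive integer, to model devices that are narrowband relative to the cell. The uncapped model of [1] is $m=1$. As in the offline problem of [1], the gains are known in advance and are otherwise arbitrary.

### C. Protocol of Asynchronous FL

- **Step 1:** Every client takes a step $-\eta\boldsymbol g_{k,t}$, where $\boldsymbol g_{k,t}$ is a stochastic gradient of $f_k$ at $\boldsymbol x_{k,t-1}$.
- **Step 2:** Each $k\in C_t$ uploads the sum of its unreported steps using share $w_{k,t}$.
- **Step 3:** The server adds $1/K$ times each upload to $\boldsymbol x_{t-1}$ to obtain $\boldsymbol x_t$. Each $k\in C_t$ sets $\boldsymbol x_{k,t}=\boldsymbol x_t$.

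## III. Convergence Analysis and Problem Formulation

We first identify the measure of staleness that controls convergence, and then formulate the problem and its relaxation.

### A. Convergence Analysis

**Assumption 1.** Each $\nabla f_k$ is $L$-Lipschitz, and $f(\boldsymbol x_0)-\inf f\le f_{\max}$. Given the past, the stochastic gradients of a round are independent and unbiased, with variance at most $\sigma^2$ and second moment at most $G^2$.

**Lemma 1.** *Under Assumption 1, every fixed schedule and every $\eta\le1/L$ satisfy*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\boldsymbol x_t)\|^2\le\frac{4f_{\max}}{\eta T}+\frac{2\eta L\sigma^2}{K}+34\eta^2L^2G^2A,\qquad A=\frac1{KT}\sum_{k,t}a_{k,t}^2 .$$

*Proof.* See Appendix A. ∎

This is a minor refinement of the analyses in [1], [2]. Since $A\le\frac1K\sum_k\Delta_k^2$, it implies the dependence on the intervals used in [1].

### B. Problem Formulation

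For a trade-off coefficient $\rho\in[0,1)$, the joint problem is

$$\text{(P1):}\quad\min\ \rho A+(1-\rho)\sum_t\sum_{k\in C_t}e_{k,t}(w_{k,t})$$

$$\text{s.t.}\quad\sum_{k\in C_t}w_{k,t}\le1,\qquad0<w_{k,t}\le\frac1m,\qquad a_{k,t}<\Delta_k .$$

Given selection probabilities, define for $1\le j\le t$

$$\pi_{k,t}(j)=\Big(1-\sum_{s=t-j+1}^tp_{k,s}\Big)^+ .$$

By the union bound, every random schedule with $\Pr(k\in C_t)=p_{k,t}$ satisfies

$$\Pr(a_{k,t}\ge j)\ge\pi_{k,t}(j).\tag{2}$$

This suggests the probabilistic problem

$$\text{(P2):}\quad\min\ J(\boldsymbol p,\boldsymbol w)=\frac{\rho}{KT}\sum_{k,t}\sum_{j=1}^t(2j-1)\pi_{k,t}(j)+(1-\rho)\sum_{k,t}p_{k,t}e_{k,t}(w_{k,t})$$

$$\text{s.t.}\quad\sum_kp_{k,t}w_{k,t}\le1,\quad0<w_{k,t}\le\frac1m,\quad0\le p_{k,t}\le1,\quad\pi_{k,t}(\Delta_k)=0\ \ (t\ge\Delta_k).$$

Pairs with $h_{k,t}=0$ have $p_{k,t}=0$ and contribute no energy.

**Lemma 2.** *Problem (P1) is (P2) restricted to binary $\boldsymbol p$. Problem (P2) is convex in the variables $p_{k,t}$ and $u_{k,t}=p_{k,t}w_{k,t}$.*

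*Proof.* For binary $\boldsymbol p$, $\pi_{k,t}(j)$ is the indicator of $a_{k,t}\ge j$, and $\sum_{j\le a}(2j-1)=a^2$. Each $\pi_{k,t}(j)$ is convex, $p\,e(u/p)$ is the perspective of a convex function, and the constraints are linear in $(\boldsymbol p,\boldsymbol u)$. ∎

Problem (P2) can be solved within a factor $1+O(\epsilon)$ by linear programming. Raise all shares to at least $\epsilon/(Km)$, divide them by $1+\epsilon$, and round them down to a geometric grid of ratio $1+\epsilon$. By (1), this costs a factor at most $(1+\epsilon)^2$. Use one probability variable per grid value, and average the shares afterwards.

## IV. Near-Optimal Solution for Problem (P1)

We give two roundings of (P2). The first is designed for bandwidth and the second for the joint objective.

### A. From Selection Probabilities to Tracks

Both roundings start from systematic sampling. Put $F_k(t)=\sum_{s\le t}p_{k,s}$. A point of $(F_k(t-1),F_k(t)]$ represents an upload of client $k$ in round $t$. Points outside $(0,F_k(T)]$ are ignored.

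Let $N\ge K$ be a power of two, and let $U_k$ be uniform modulo $1$. Split the lattice $U_k+\frac1N\mathbb Z$ into $N$ *tracks* $U_k+\frac iN+\mathbb Z$. Each track has at most one point per round. It uploads in round $t$ with probability $p_{k,t}$, and it misses rounds $t-j+1,\dots,t$ with probability $\pi_{k,t}(j)$. Together the tracks have at most $Np_{k,t}+1$ points in round $t$.

We reduce $N$ tracks to one by repeated halving.

### B. Rounding with Two Spare Shares

Choosing one of two tracks for the whole horizon is a discrepancy problem. A client can also change tracks, at the price of one extra upload. The next lemma shows that one such change per round balances all rounds at once.

**Lemma 3.** *Let positions $1,\dots,n$ have colors and weights $w_i\ge0$. There is a partition into $\mathcal I^+,\mathcal I^-,\mathcal Z$ such that no two adjacent positions both lie in $\mathcal I^+$ or both lie in $\mathcal I^-$, and for every color $t$,*

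$$|\mathcal Z_t|\le\kappa,\qquad|w(\mathcal I_t^+)-w(\mathcal I_t^-)|\le w(\mathcal Z_t),$$

*with $\kappa=1$. Here the subscript restricts to color $t$, and $w(\cdot)$ is total weight. A partition with $\kappa=O(\log^2(2n))$ can be found in polynomial time.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Let $p_{k,t}\in[0,1]$ and $w_{k,t}\ge0$ be arbitrary, and let $\bar w_t=\max\{w_{k,t}:p_{k,t}>0\}$, with an empty maximum equal to zero. There is a random schedule, using only pairs with $p_{k,t}>0$, with the following properties.*

1. *With probability one, in every round,*
$$\sum_{k\in C_t}w_{k,t}\le\sum_kp_{k,t}w_{k,t}+2\bar w_t .$$
2. *$\Pr(a_{k,t}\ge j)\le\pi_{k,t}(j)$ for all $k$ and $1\le j\le t\le T$.*
3. *$\sum_k(\Pr(k\in C_t)-p_{k,t})^+\le1$ for every $t$.*

*If the constants $2$ and $1$ in properties 1 and 3 are replaced by $O(\log^2(2KT))$, the schedule can be sampled in polynomial time.*

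*Proof.* See Appendix C. ∎

By (2), every age is stochastically no larger than under any policy with the given probabilities. In particular, every hard interval that such a policy could guarantee is met.

**Corollary 1.** *Let $(\boldsymbol p,\boldsymbol w)$ be feasible for (P2), and let $\bar e_t=\max\{e_{k,t}(w_{k,t}):p_{k,t}>0\}$. Some deterministic schedule meets all intervals, uses bandwidth at most $(1+2/m)W$ in every round, and has objective at most $J(\boldsymbol p,\boldsymbol w)+(1-\rho)\sum_t\bar e_t$.*

*Proof.* Every outcome of Theorem 1 meets the intervals and the bandwidth bound. Properties 2 and 3 bound the mean objective, and some outcome is no worse than the mean. ∎

For example, suppose $w_{k,t}$ is the share needed to finish an upload within its round. Then a linear program gives the least bandwidth that supports the intervals, up to two shares.

### C. Solving Problem (P1) Given a Solution of (P2)

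The extra upload per round in Corollary 1 can be costly when energies are very unequal. We therefore allow a client to change tracks only once in every $\tau$ uploads. The changes cost a fraction $1/\tau$ of the energy, and the remaining imbalance is a fraction $O(\sqrt\tau/m)$ of the band. These losses balance at $\tau=m^{2/3}$.

We use the following guarantee of the Gram–Schmidt walk [17], [18]. Given vectors with $\|\boldsymbol v_i\|_2\le r$, it samples signs $\xi_i$ in polynomial time such that $\sum_i\xi_i\boldsymbol v_i$ has mean zero and covariance at most $r^2\boldsymbol I$.

> **Algorithm 1: Rounding a feasible point $(\boldsymbol p,\boldsymbol w)$ of (P2)**
>
> 1. Set $\tau=\lceil m^{2/3}\rceil$ and $N=2^{\lceil\log_2K\rceil}$. Draw independent $U_k$ uniformly from $[0,\tau)$.
> 2. Call the points $U_k+\tau\mathbb Z$ *anchors*. Cut the tracks of client $k$ at its anchors, so that each segment $(b,b+\tau]$ has $N$ tracks of $\tau$ points.
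> 3. Repeat until every segment has one track:
>    - Pair the remaining tracks within each segment. For each pair, form the difference of their vectors of shares in $\mathbb R^T$.
>    - Run the Gram–Schmidt walk on all these differences, and multiply all signs by one independent fair sign.
>    - Keep the first track of a pair if its sign is $+1$, and the second otherwise.
> 4. Put $k\in C_t$ if an anchor or a remaining point of client $k$ represents round $t$.
> 5. Allocate the shares $w_{k,t}/X_t$, where $X_t=\max\{1,\sum_{k\in C_t}w_{k,t}\}$.

**Theorem 2.** *Algorithm 1 runs in polynomial time and always returns a feasible solution of (P1). Its expected objective is at most $(1+11m^{-2/3})\,J(\boldsymbol p,\boldsymbol w)$.*

*Proof.* See Appendix D. ∎

### D. Optimality of the Approximation Ratio

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every fixed $m\ge2$ and $\rho\in[0,1)$, it is NP-hard to approximate (P1) within $1+cm^{-2/3}$. Unconditionally, there are instances on which the optimum of (P1) is at least $1+cm^{-2/3}$ times that of (P2).*

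*Proof.* See Appendix E. ∎

Thus the worst-case ratio between (P1) and (P2) is $1+\Theta(m^{-2/3})$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient method improves this order, whether or not it uses selection probabilities.

### E. Online Implementation

Knowledge of future channels is necessary for a constant overhead. Take $3m$ clients that each need share $1/m$ and must upload once in three rounds. All are available in round 1. Afterwards $2m$ of them are available only in round 2, and the others only in round 3. With this knowledge, $m$ uploads per round suffice.

Now consider a scheduler that learns the split only after round 1 and allows $M$ uploads per round. At least $3m-M$ clients remain after round 1, and up to $2m$ of them may be confined to round 2. Guaranteeing the intervals therefore requires $M\ge3m/2$.

## V. Analytical Examples

We report three analytical examples in place of experiments.

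### A. The Periodic Approximation

Uploading in each of the first $T/2$ rounds and uploading in every second round both give $T/\sum_tp_{k,t}=2$. Their mean squared ages are $\Theta(T^2)$ and $1/2$, respectively. Problem (P2) distinguishes these schedules.

### B. Comparison with Independent Selection

Take $2m$ identical clients with $\Delta_k=2$, $p_{k,t}=1/2$, $w_{k,t}=1/m$, and unit signal-to-noise ratio (SNR) at that share. A fresh coin flip in each round violates the intervals. Choosing one track per client independently meets them, but makes $|C_t|$ binomial with $\mathbb E(|C_t|-m)^+=\Theta(\sqrt m)$. By inequality (6) below, the relative energy loss is then $\Omega(m^{-1/2})$.

### C. Necessity of Spare Bandwidth

Let $T=2n+1$ and $\epsilon=2/n$, with $n\ge2$, and give all uploads unit weight. For each $i\le n$, create two clients:

- The first has interval $n+1$ and probabilities $\epsilon,1-\epsilon,\epsilon$ in rounds $i,\ n+1,\ n+1+i$.
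- The second has interval $T$ and probability $1/2$ in each of rounds $i$ and $n+1+i$.

They are unavailable in all other rounds. The probabilities in every required window sum to one.

If all clients of the first kind upload in round $n+1$, that round exceeds its mean by $2$. Otherwise one of them must use both of its other rounds, and its partner must join it in one of these. That round has load $2$ and mean $1/2+\epsilon$. Hence the constant $2$ in Theorem 1 cannot be replaced by any number below $3/2$.

## VI. Conclusion

We studied asynchronous FL with hard communication intervals over arbitrary known fading channels. Selection probabilities can be realized with two spare bandwidth shares and no additional staleness. The joint convergence–energy problem has approximation threshold $1+\Theta(m^{-2/3})$. It remains open to find the best constant in $[3/2,2]$ and to attain a constant number of spare shares in polynomial time.

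## Appendix

### A. Proof of Lemma 1

As in [2], let $\boldsymbol z_t=\boldsymbol x_0-\frac\eta K\sum_k\sum_{s\le t}\boldsymbol g_{k,s}$. Write $\|\cdot\|_*=(\mathbb E\|\cdot\|^2)^{1/2}$, $\bar a_t=\frac1K\sum_ka_{k,t}$ and $s_k(t)=t-a_{k,t}$. Counting unreported steps, and using $\boldsymbol x_{k,s_k(t)}=\boldsymbol x_{s_k(t)}$, gives

$$\|\boldsymbol x_t-\boldsymbol z_t\|_*\le\eta G\bar a_t,\qquad\|\boldsymbol x_{k,t}-\boldsymbol z_t\|_*\le\eta G\,(2a_{k,t}+\bar a_{s_k(t)}).\tag{3}$$

Fix clients $k$ and $l$. If $l$ does not upload in $(s_k(t),t]$, then $a_{l,s_k(t)}\le a_{l,t}$. Group the other rounds $t$ by $s=s_k(t)$. The group of $s$ has at most $b_s$ rounds, where $b_s$ is the largest age of $k$ in the gap starting at $s$. Distinct such $s$ lie in distinct gaps of $l$. Since $b_sa_{l,s}^2\le\frac13b_s^3+\frac23a_{l,s}^3$ and $\frac13b^3\le\sum_{i\le b}i^2$,

$$\sum_ta_{l,s_k(t)}^2\le\sum_t(a_{k,t}^2+3a_{l,t}^2).$$

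Averaging over $k$ and $l$ gives $\frac1{KT}\sum_{k,t}\bar a_{s_k(t)}^2\le4A$. By (3), the average of $\|\boldsymbol x_{k,t}-\boldsymbol z_t\|_*^2$ is at most $16\eta^2G^2A$. Smoothness and $\eta\le1/L$ give

$$\mathbb Ef(\boldsymbol z_{t+1})\le\mathbb Ef(\boldsymbol z_t)-\frac\eta2\|\nabla f(\boldsymbol z_t)\|_*^2+\frac{\eta L^2}{2K}\sum_k\|\boldsymbol x_{k,t}-\boldsymbol z_t\|_*^2+\frac{\eta^2L\sigma^2}{2K}.$$

Sum over $t$, and apply (3) to $\|\nabla f(\boldsymbol x_t)\|^2\le2\|\nabla f(\boldsymbol z_t)\|^2+2L^2\|\boldsymbol x_t-\boldsymbol z_t\|^2$. ∎

### B. Proof of Lemma 3

*Existence.* The Hobby–Rice theorem [15] states that for integrable real functions $g_1,\dots,g_r$ on an interval, there is a $\pm1$-valued function $\xi$ with at most $r$ sign changes such that $\int\xi g_t=0$ for all $t$.

Let $r$ be the number of colors present. First assume that no signed sum of all the weights of one color vanishes. On the cell $(i-1,i)$, let $g_t=(-1)^iw_i$ if position $i$ has color $t$, and $g_t=0$ otherwise. Apply the theorem on $[0,n]$.

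By the assumption, $\xi$ changes sign in the interior of some cell of each color. This accounts for all $r$ changes. So there is exactly one such cell per color, and there are no other changes. Let $\mathcal Z$ consist of these cells.

On every other cell, $\xi$ has a constant value $\xi_i$. Assign $i$ to $\mathcal I^\pm$ according to the sign of $(-1)^i\xi_i$. Adjacent cells outside $\mathcal Z$ have equal $\xi_i$, so they enter opposite classes. The equation $\int\xi g_t=0$ gives the weight bound.

For general weights, take a sequence of perturbations satisfying the assumption. There are finitely many partitions, so one occurs infinitely often and remains valid in the limit.

*Algorithm.* Maintain a set $\mathcal Z$ and a vector $\boldsymbol x\in[-1,1]^n$, initially empty and zero, with

$$\sum_{i\text{ of color }t}(-1)^iw_ix_i=0\quad\text{for every }t.\tag{4}$$

A *piece* is a maximal run of positions outside $\mathcal Z$, and $\boldsymbol x$ is kept constant on each piece. A piece and its positions are *live* if this constant lies in $(-1,1)$. At the start of an iteration, let $\mu_t$ count the live positions of color $t$, and let $r$ count the colors with $\mu_t>0$.

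Give each live position of color $t$ length $1/\mu_t$. Lay out each live piece as an interval, and divide it into blocks of length $1/8$ and a shorter remainder. Assign each block fractionally to the positions it overlaps, in proportion to the overlap. Each color receives at most $8$. By integrality of flows, every block can choose one overlapping position, with at most $8$ choices per color. Add the chosen positions to $\mathcal Z$ and freeze their values. No live piece now contains a whole block, so each has length at most $1/4$.

Move the values of the live pieces to a vertex of the polytope given by (4) and the bounds $[-1,1]$. At most $r$ pieces stay live. The new counts therefore satisfy $\sum_{t:\mu_t>0}\mu_t'/\mu_t\le r/4$, so at least $r/2$ of them are halved.

The potential $\sum_{t:\mu_t>0}\log_2(2\mu_t)$ is at most $r\log_2(2n)$, and it falls by at least $r/2$. Thus nothing is live after $O(\log^2(2n))$ iterations. Define $\mathcal I^\pm$ by the sign of $(-1)^ix_i$ outside $\mathcal Z$. The weight bound follows from (4). ∎

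### C. Proof of Theorem 1

Start with the $N$ tracks per client from Section IV-A. From now on a track is a multiset of rounds, and loads are counted with multiplicity.

Suppose each client has $2^\ell$ tracks. Pair them, and merge each pair into one list sorted by round. Concatenate the lists of all clients. Give an entry $(k,t)$ color $t$ and weight $w_{k,t}$, and apply Lemma 3. Discard $\mathcal I^+$ or $\mathcal I^-$ according to one fair coin. What remains of each list is a new track.

*Bandwidth.* If round $t$ had total weight $Y_t$, its remaining weight is at most

$$\max\{w(\mathcal I_t^+),w(\mathcal I_t^-)\}+w(\mathcal Z_t)\le Y_t/2+\kappa\bar w_t .$$

So the load, divided by the number of tracks per client, increases by at most $2^{1-\ell}\kappa\bar w_t$. After all the halvings it is at most

$$\sum_kp_{k,t}w_{k,t}+(K/N+2\kappa)\bar w_t .$$

*Staleness.* Fix an interval of rounds and a pair of tracks. If their list has at least two entries in the interval, two of these are adjacent, and one of them survives. If it has exactly one, then exactly one old track meets the interval, and the new track does so with probability at least $1/2$. If it has none, both old tracks miss the interval. Hence the expected fraction of a client's tracks that miss the interval never increases. Initially this fraction is $\pi_{k,t}(j)$, which proves property 2.

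*Marginals.* An entry survives with probability $1$ if it lies in $\mathcal Z$, and with probability $1/2$ otherwise. The expected number of entries $(k,t)$ per track therefore increases by a nonnegative amount, and the sum of these amounts over $k$ is at most $2^{-\ell}\kappa$. Summing over $\ell$ gives property 3 with bound $\kappa$.

Take $\kappa=1$ and let $N\to\infty$. There are finitely many schedules, so a subsequence of the distributions converges, and its limit has all three properties. For the efficient version, take $K\le N<2K$ and use the algorithm in Lemma 3 on at most $NKT$ positions. ∎

### D. Proof of Theorem 2

There are $O(K^2T)$ relevant tracks, so the running time is polynomial. Given $\boldsymbol U=(U_k)$ and the earlier steps, each remaining track survives a halving with probability $1/2$. Thus each track is retained with probability $1/N$, whatever $\boldsymbol U$ is.

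*Staleness.* Consider the interval $(F_k(t-j),F_k(t)]$, of length $\lambda$. It contains $\nu\in\{\lfloor N\lambda\rfloor,\lceil N\lambda\rceil\}$ lattice points, and $\mathbb E\nu=N\lambda$. If it contains an anchor, the client uploads there. Otherwise it lies in one segment and meets $\min\{\nu,N\}$ of that segment's tracks.

An upload therefore occurs with probability at least $\mathbb E\min\{\nu,N\}/N=\min\{\lambda,1\}$, and it always occurs if $\lambda\ge1$. So the intervals are met and $\Pr(a_{k,t}\ge j)\le\pi_{k,t}(j)$. Step 5 enforces the bandwidth constraint.

*Load.* Let $Y_t^{(\ell)}$ be the total share in round $t$ of the remaining tracks when each segment has $2^\ell$ of them. Let $\boldsymbol D^{(\ell)}$ be the signed sum in the next halving. Then $Y_t^{(\ell-1)}=(Y_t^{(\ell)}+D_t^{(\ell)})/2$. The initial load is at most $N+K/m$, so

$$Y_t^{(0)}\le1+\frac1m+\sum_{\ell\ge1}2^{-\ell}|D_t^{(\ell)}|.\tag{5}$$

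Each difference vector has squared norm at most $2\tau/m^2$. Hence $\mathbb E|D_t^{(\ell)}|\le\sqrt{2\tau}/m$, given $\boldsymbol U$ and the earlier steps.

The same bound holds if we also condition on one specified track being retained. Indeed, the fair global sign makes its survival at this step independent of $|D_t^{(\ell)}|$. Its probability of surviving the later steps is the same for every history.

Now fix $U_k$ and an anchor or track point of client $k$ in round $t$. Condition on that point being retained, which is automatic for an anchor. The other offsets remain independent and uniform, so their anchors contribute expected load at most $\sum_lp_{l,t}w_{l,t}/\tau\le1/\tau$. The anchors of client $k$ contribute at most $1/m$. By (5), the conditional mean of $X_t$ is at most

$$1+\frac1\tau+\frac{2+\sqrt{2\tau}}m\le1+5m^{-2/3}.$$

*Energy.* The expected number of anchors and retained points of client $k$ in round $t$ is $(1+1/\tau)p_{k,t}$. By (1), each costs at most $X_te_{k,t}(w_{k,t})$. The expected energy is thus at most that of $(\boldsymbol p,\boldsymbol w)$ multiplied by

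$$(1+m^{-2/3})(1+5m^{-2/3})\le1+11m^{-2/3}.\qquad∎$$

### E. Proof of Theorem 3

We need a matrix whose discrepancy stays large when the vector may change from row to row.

**Lemma 4.** *Let $0<\theta\le1$ and $\epsilon=\theta/1280^2$. For an integer $H\ge1$, let $Q$ be the power of two in $[512H,1024H)$. There is a matrix $M\in\{\pm1\}^{Q\times H}$, with rows $M_r$, that has the following property. Suppose $z(1),\dots,z(Q)\in\{0,\pm1,\pm2\}^H$, that $z(1)$ has at least $\theta H$ nonzero entries, and that $z_j(r+1)\ne z_j(r)$ for at most $\epsilon H$ pairs $(r,j)$. Then*

$$\sum_r|\langle M_r,z(r)\rangle|\ge Q\sqrt{\theta H}/32 .$$

*Proof.* Choose the entries of $M$ independently and uniformly. For fixed $z\neq0$, the Paley–Zygmund inequality gives $\Pr(|\langle M_r,z\rangle|\ge\|z\|/2)\ge3/16$. By Hoeffding's inequality, at least $Q/8$ rows have this property, except with probability $e^{-Q/128}$. A union bound over $5^H$ vectors shows that, with probability at least $0.9$, every admissible $z(1)$ satisfies

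$$\sum_r|\langle M_r,z(1)\rangle|\ge Q\sqrt{\theta H}/16 .$$

For $0\le i\le\log_2Q$, divide the rows into $2^i$ equal consecutive blocks. Let $z^i(r)$ be the value of $z$ at the first row of the block containing $r$, and put $d^i=z^i-z^{i-1}$ for $i\ge1$. Then $z(r)=z(1)+\sum_id^i(r)$.

The array $d^i$ is constant on blocks, has integer entries in $[-4,4]$, and is nonzero on at most $\epsilon H$ column–block pairs. Hence $\|d^i\|_F^2\le16\epsilon HQ2^{-i}$, and there are at most $(8e2^i)^H\le e^{4iH}$ such arrays.

For a fixed array and fixed row signs $\xi_r$, Hoeffding's inequality gives

$$\Pr\Big(\sum_r\xi_r\langle M_r,d^i(r)\rangle>2\sqrt{iQ}\,\|d^i\|_F\Big)\le e^{-2iQ}.$$

The union over signs, arrays and $i$ has probability at most $\sum_i2^Qe^{4iH-2iQ}<0.1$. Outside this event,

$$\sum_i\sum_r|\langle M_r,d^i(r)\rangle|\le8Q\sqrt{\epsilon H}\sum_{i\ge1}\sqrt{i2^{-i}}\le40Q\sqrt{\epsilon H}=Q\sqrt{\theta H}/32 .$$

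The triangle inequality finishes the proof. ∎

We reduce from bounded-occurrence set splitting ([19]; see also [20]). For some constants $d$ and $\delta>0$, the following problem is NP-hard. Given $n$ sets of size four, with each element in at most $d$ sets, distinguish between two cases:

- **YES:** some $\pm1$ assignment sums to zero on every set.
- **NO:** every assignment has a nonzero sum on at least $\delta n$ sets.

Discard isolated elements, and color the sets with $4d$ colors so that sets of one color are disjoint. Put

$$H=\max\{1,\lfloor m^{2/3}/2\rfloor\},\qquad\beta=H/m .$$

Then $2H\le m$ and $H=\Theta(m^{2/3})$. Take $M$, $Q$ and $\epsilon$ from Lemma 4 with $\theta=\delta/4$. Make $H$ disjoint copies of the set system, with one *main client* for each element of each copy. The $H$ copies of one set form a *batch*. We first treat $\rho=0$.

*Time and intervals.* Let $D=4nH$, $I=8dQ+2$ and $T=2D(I+1)-1$. For $1\le i\le I$, *slot* $i$ consists of the rounds in $(2Di-D,2Di]$. Each main client has interval $5D$ and is available in exactly one round $t_i$ of each slot. With $t_0=0$ and $t_{I+1}=T+1$,

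$$t_{i+2}-t_i<5D<t_{i+3}-t_i .$$

Let $y_{k,i}$ indicate an upload in slot $i$. The interval constraint is then exactly $y_{k,i}+y_{k,i+1}\ge1$ for $1\le i<I$.

*Shared rounds.* Pair slots $2,\dots,I-1$ into $4dQ$ consecutive *frames*, and give each color $Q$ consecutive frames. In the $r$th frame of its color, a batch forms two groups. The clients of its $j$th set join the group indicated by $M_{rj}$. Each nonempty group shares one round in each slot of the frame. All other available rounds are private to one client. A slot has enough rounds because there are at most $D$ main clients.

To a round shared by $b$ sets, add $m-2b$ *filler clients*. Each has interval $T$ and is available only in that round, so it must upload there.

*Energies.* At share $1/m$, let the SNR be $3$ in slots $1$ and $I$, and $1$ in all other available rounds. Choose the powers so that $P_kSm/W$ equals $1$ for main clients and $\beta$ for fillers. At full share, a main upload costs $1/2$ in the two end slots and $1$ elsewhere.

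In a shared round, using share $x/m$ multiplies the energy by $g(x)=1/(x\log_2(1+1/x))$. This function is convex, with $g(1)=1$ and $g'(1)=\frac1{2\ln2}-1<-\frac14$. So $g(x)\ge1+(1-x)/4$ on $(0,1]$. The values $x$ in a round sum to at most $m$. If each upload in the round costs at least $c_0$ at full share, then

$$\text{energy of round }t\ \ge\ \text{its energy at full shares}+\frac{c_0}4(|C_t|-m)^+.\tag{6}$$

Call $(k,i)$ a *switch* if $y_{k,i}=y_{k,i+1}=1$. At full shares, main client $k$ spends $\frac12\sum_{i<I}(y_{k,i}+y_{k,i+1})$. This is $(I-1)/2$ plus half its number of switches. Define

$$V=\frac{I-1}2\cdot\#\{\text{main clients}\}+\beta\cdot\#\{\text{fillers}\}.$$

There are at most $4Qnm$ fillers, so $V=O(nH^2)$. By (6), a feasible solution with $s$ switches has energy at least

$$V+\frac s2+\frac\beta4\sum_t(|C_t|-m)^+.\tag{7}$$

*YES case.* Use the splitting assignment in every copy. Let positive clients upload in even slots and negative clients in odd slots. Every shared round then has exactly $m$ uploads, and the energy is $V$.

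*NO case.* Put $x_k(i)=(-1)^i(2y_{k,i}-1)$. This sign changes only at switches. Under $x(1)$, at least $\delta nH$ copied sets have a nonzero sum. Hence at least $\delta n/2$ batches each contain at least $\delta H/2$ such sets.

Call a batch *busy* if its clients have more than $\epsilon H$ switches over the whole horizon. A client belongs to at most $d$ batches. If at least $\delta n/4$ batches are busy, then $s=\Omega(nH)$.

Otherwise, at least $\delta n/4$ of the batches found above are not busy. Fix one. Let $z_j(r)$ be half the sum of $x_k(i)$ over its $j$th set, where $i$ is the even slot of the $r$th frame of its color. Since $\epsilon\le\delta/4$, the sequence $z$ satisfies the hypotheses of Lemma 4.

For either group, the even round has $m+\sum_jz_j(r)$ uploads, with the sum taken over the sets of that group. The odd round has at least $m-\sum_jz_j(r)$ uploads. The total overload of the two groups in this frame is therefore at least $|\langle M_r,z(r)\rangle|$. By Lemma 4, the last term of (7) is

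$$\Omega\big(\beta nQ\sqrt H\big)=\Omega\big(nH\cdot H^{3/2}/m\big)=\Omega(nH).$$

In both situations the energy is at least $V+\Omega(nH)\ge(1+\Omega(m^{-2/3}))V$, with absolute constants. For fixed $m$, the matrix $M$ is fixed and the reduction is polynomial. This proves NP-hardness.

*Gap of the relaxation.* In any instance of the reduction, give main clients probability $1/2$ in each available round, give fillers probability $1$, and use full shares. This point is feasible for (P2) and has value $V$. Any NO instance thus gives the unconditional gap.

Finally, let $0<\rho<1$. Since $A\le T^2$, multiplying $S$ by a sufficiently large polynomial factor makes the staleness term negligible relative to the energy gap. Both conclusions follow after halving $c$. ∎
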